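# EACH REVERSED COMPARISON COSTS AT MOST TWO BUCKETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A poker abstraction pools private hands into buckets. Recent enumeration in one-card poker found that three buckets preserve the equilibrium value on ordered decks of up to 40 cards, while one intransitive relation on seven cards needs seven. We prove a sharp bound covering every deck size and every showdown relation. In the forced-check, raise-free game, if reversing $r$ comparisons turns the relation into a total order, then either seat needs at most $2r+3$ buckets. The bound is attained for every $r$, by both seats at once. For every $n\ge7$, some $n$-card relation forces both seats to use one bucket per card. The case $r=0$ proves the conjectured cap of three, and we also prove the conjectured period-ten pattern and the observed Catalan count of pure optima. Finally, for every constant $K\ge 2$, it is NP-hard to distinguish relations that need two buckets from relations that need more than $K$.

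## 1 INTRODUCTION

A solver that pools hands must decide how many buckets to keep. Anonymous (2027) made this an exact question for one-card poker. They measure a strategy by the states of an automaton that plays it. Their Theorem 4.2 identifies the fewest states attaining the equilibrium value, $k^\star$, with the fewest blocks in a value-preserving partition of the deck.

The size of that partition was determined by finite computation. For the caller in the forced-check, raise-free game, their Theorem 5.1 gives $k^\star\le3$ on ordered decks of 3 to 40 cards, and they conjecture the same for all decks. Their sweeps show that one reversed comparison can give $k^\star=4$ on five cards, and that one seven-card relation has $k^\star=7$. These results leave open whether $k^\star$ is unbounded, and whether a single reversal in a large deck can make it large.

We answer both questions and make three contributions.

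- **We prove the sharp bound $k^\star\le2r+3$ at reversal distance $r$.** It holds for either seat on every deck and is attained for every $r$. The trivial bound $k^\star\le n$ is attained for every $n\ge7$ (Theorem 4.2).
- **We settle the ordered-deck conjecture.** The caller needs three buckets when $n\equiv3,5,6,8\pmod{10}$ and two otherwise, for every $n\ge3$ (Theorem 5.1).
- **We show that the minimum is hard to estimate.** Unless $\mathrm P=\mathrm{NP}$, no polynomial-time statistic of the relation approximates $k^\star$ within a constant factor (Theorem 5.4).

## 2 RELATED WORK

**Minimum abstraction size.** The model, the identity between states and blocks, and the reading of blocks as distinct action probabilities are due to Anonymous (2027). Automaton strategies for extensive-form games come from Černý et al. (2020). Two of our constructions start from examples of Anonymous. Our witness for $r=1$ is their five-card relation with one card added, and the first member of our family with $k^\star=n$ is their seven-card relation.

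**Analytical poker models.** Threshold solutions go back to von Neumann & Morgenstern (1944) and Kuhn (1950). Ganzfried (2021) gives an equilibrium of an $n$-card version of Kuhn poker. Krityakierne et al. (2024) solve finite-deck von Neumann poker by linear programming and report, for bet size two, the continuous value at deck sizes divisible by nine. Our concern on the ordered deck is the whole set of optimal calling strategies, which determines $k^\star$.

**Covering in tournaments.** The covering relation is due to Fishburn (1977) and Miller (1980). The equilibrium of the symmetric tournament game avoids covered alternatives (Laffond et al., 1993). We combine covering with the familiar poker argument that a call is better made with a stronger hand.

**Hardness.** Optimizing an abstraction against an error bound is NP-hard in general games (Sandholm & Singh, 2012; Kroer & Sandholm, 2014). So is minimizing the support of a zero-sum equilibrium (Babichenko et al., 2013). Our result fixes the betting tree and the stakes, and excludes every constant factor. It uses the standard linear relaxation of Label Cover.

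## 3 PRELIMINARIES

**The games.** Each of two players antes one unit and receives one of $n$ cards, uniformly and without replacement. A tournament decides the showdown, and $c\to d$ means that $c$ beats $d$. In the *basic game*, player 1 must check, player 2 checks or bets one unit, and player 1 answers a bet by calling or folding. With a *free opening*, player 1 may instead bet one unit, which player 2 calls or folds to. The wider family also permits a bounded number of unit raises.

**States and width.** One seat is restricted to an automaton that reads its card and then the opponent's actions. An admissible pure plan chooses each action from the current observation and the state held before reading it. The seat mixes over admissible plans before the deal. We write $k_i^\star$ for the fewest states with which player $i$ attains its equilibrium value against an unrestricted opponent.

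A tree is *label-separated* if each post-card observation occurs at only one public decision history of the seat. Both raise-free trees have this property. The information sets at such a history form a *facing class*. Its *width* is the fewest blocks in a partition of the deck such that plans constant on each block, at that class, attain the value. The *joint width* asks one partition to serve all facing classes. Theorem 4.2 of Anonymous (2027) states that on label-separated trees $k^\star_i$ equals the joint width.

**Payoffs in the basic game.** Let $x_c$ be the probability of calling with $c$, and $\beta_d$ the probability of betting with $d$. Put $A_{dc}=1$ if $d\to c$, $A_{dc}=-3$ if $c\to d$, and $A_{cc}=0$. Define

$$G_d(x)=\sum_{c:\,d\to c}x_c+\sum_{c:\,c\to d}(2-3x_c),\qquad L_c(\beta)=\sum_{d:\,c\to d}\beta_d,\qquad \varphi_c(\beta)=\sum_d\beta_dA_{dc}.$$

Here $G_d$ is player 2's gain from betting rather than checking with $d$. Always checking pays zero, so $n(n-1)$ times player 2's payoff is

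$$\sum_d\beta_dG_d(x)=\sum_c\big(2L_c(\beta)+x_c\varphi_c(\beta)\big).$$

Thus $(x,\beta)$ is an equilibrium exactly when

$$G_d>0\Rightarrow\beta_d=1,\quad G_d<0\Rightarrow\beta_d=0,\quad \varphi_c<0\Rightarrow x_c=1,\quad \varphi_c>0\Rightarrow x_c=0.\tag{1}$$

The game is zero-sum, so every optimal $x$ satisfies (1) with every optimal $\beta$. We write $v^\star$ for player 1's value and call a probability *fractional* if it lies in $(0,1)$.

**Lemma 3.1** (Anonymous, 2027, Proposition A.5, stated there for player 1)**.** *In the basic game, $k_i^\star$ is the fewest distinct coordinate values in an optimal vector of player $i$.*

*Proof.* Payoffs depend only on action probabilities. A mixture of block-constant plans has block-constant probabilities. Conversely, one independent coin per block realizes any block-constant vector. □

**Definition 3.2** (Distance and covering)**.** The *reversal distance* $r$ is the fewest comparisons whose reversal gives a total order. Fix such an order, and call a card *untouched* if it is in no reversed comparison. Card $c'$ *covers* $c$ if it beats $c$ and every card that $c$ beats. Covering is a strict partial order, and $\alpha$ denotes the size of its largest antichain.

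The untouched cards form a chain under covering, and at most $2r$ cards are touched. Hence

$$\alpha\le2r+1.\tag{2}$$

## 4 MAIN RESULTS

We first bound a single call-or-fold decision, on any label-separated tree.

**Lemma 4.1** (Mixing on an antichain)**.** *In every label-separated game of the family and for either seat, a facing class whose only actions are call and fold has width at most $\alpha+2$.*

*Proof.* See Appendix A. Moving calls from a card to one that covers it never hurts, so the cards that mix can be taken to form an antichain. □

**Theorem 4.2** (Two buckets per reversal)**.** *In the basic game:*

1. *For every showdown relation and either seat, $k_i^\star\le\min\{n,\alpha+2\}\le\min\{n,2r+3\}$.*
2. *For every $r\ge0$, some relation at reversal distance $r$ has $k_1^\star=k_2^\star=2r+3$.*
3. *For every $n\ge7$, some relation on $n$ cards has $k_1^\star=k_2^\star=n$.*

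*Proof.* For player 1, part 1 follows from Lemma 4.1 and (2). Appendix A treats player 2 by a rank argument. Parts 2 and 3 are Propositions 5.2 and 5.3. □

The threshold in part 3 cannot be lowered: the enumeration of Anonymous (2027) gives $k_1^\star\le5$ on six cards.

**The free opening.** Here player 2 has two facing classes, and its joint width can exceed both widths (Anonymous, 2027, Proposition 4.4). It is still bounded independently of the deck size.

**Proposition 4.3** (Joint width with a free opening)**.** *In the raise-free game with a free opening, $k_1^\star\le2r+3$ and $k_2^\star\le14(r+1)$.*

*Proof.* Player 1 has one facing class, to which Lemma 4.1 applies. For player 2, see Appendix A. □

## 5 ORDERED AND INTRANSITIVE DECKS

All statements in this section concern the basic game and are proved in Appendix A.

**Theorem 5.1** (Every ordered deck)**.** *On an ordered deck of $n\ge3$ cards, $k_1^\star=3$ if $n\equiv3,5,6,8\pmod{10}$, and $k_1^\star=2$ otherwise. A partition into intervals of rank attains the minimum. When $k_1^\star=2$, the number of optimal pure calling strategies is the Catalan number $\frac1{m+1}\binom{2m}m$, where $m=\lceil3(n-1)/10\rceil$. The value is $v^\star=-\frac1{10}+\frac{\varepsilon_n}{n(n-1)}$, with $\varepsilon_n$ as follows.*

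| $n\bmod10$ | 0, 1 | 2, 4, 7, 9 | 3, 8 | 5, 6 |
|---|---|---|---|---|
| $\varepsilon_n$ | $0$ | $1/5$ | $4/15$ | $1/3$ |

**Nested reversals.** Let $T_0$ be the ordered three-card deck. Let $T_1$ be the order $1<\dots<6$, changed so that 2 beats 5. For $r\ge2$, choose $j\in\{1,2\}$ so that $t=r+j$ is not divisible by 3. Write $t=3b+\lambda$ with $\lambda\in\{1,2\}$, so that $b\ge1$. Start from the order

$$B<\ell_r<\dots<\ell_1<H_0<u_1<\dots<u_r<U,$$

where $B,H_0,U$ are ordered runs of $b$, $2j+1$ and $t$ cards. Obtain $T_r$ by letting $\ell_i$ beat $u_i$ for each $i$.

**Proposition 5.2** (The bound is attained)**.** *The relation $T_r$ has reversal distance $r$ and $k_1^\star=k_2^\star=2r+3$.*

**One bucket per card.** For $m\ge2$, take the cards $R=\mathbb Z_{2m+1}$, with $i$ beating $i-2,i-4,\dots,i-2m$. Add a card $e$ that beats $0,\dots,m$ and loses to the rest of $R$. Add a card $\top$ that beats all others, and call the result $C_{2m+3}$. Adding a card $\bot$ that loses to all others gives $C_{2m+4}$.

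**Proposition 5.3** (No two cards can be pooled)**.** *For every $n\ge7$, the game on $C_n$ has a unique equilibrium $(x,\beta)$, and each of $x$ and $\beta$ has $n$ distinct coordinates.*

**Predicting the minimum.** Anonymous (2027) show that the score sequence does not determine $k_1^\star$. Unless $\mathrm P=\mathrm{NP}$, no efficient procedure even approximates it within a constant factor.

**Theorem 5.4** (Hardness)**.** *For every fixed integer $K\ge2$, given a showdown relation, it is NP-hard to distinguish $k_1^\star=2$ from $k_1^\star>K$.*

## 6 CONCLUSION

In the basic game, the worst-case bucket requirement is exactly three plus two per reversed comparison. From seven cards on, no deck size guarantees that any pooling is possible. These statements concern exact preservation of the value. We have not determined the maximum for every pair $(n,r)$, the best constant for player 2 in Proposition 4.3, or the width of decisions at which a raise is available.

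## AI USE STATEMENT

An AI system produced this paper, including its proofs. No code was run, and no proof relies on a computer search.

## A TECHNICAL PROOFS

Put $S_{cd}=1$ if $c\to d$, $S_{cd}=-1$ if $d\to c$, and $S_{cc}=0$. For a vector $x$ and a set $V$, write $x(V)=\sum_{c\in V}x_c$.

If $c'$ covers $c$, then $A_{dc}\ge A_{dc'}$ for every $d$, and so

$$\varphi_c-\varphi_{c'}=\sum_d\beta_d(A_{dc}-A_{dc'})\ge3\beta_c+\beta_{c'}.\tag{3}$$

For untouched cards $c,c+1$ that are adjacent in the order,

$$G_{c+1}-G_c=x_c+3x_{c+1}-2,\qquad L_{c+1}-L_c=\beta_c,\qquad\varphi_{c+1}-\varphi_c=-3\beta_c-\beta_{c+1}.\tag{4}$$

### The upper bounds

*Proof of Lemma 4.1.* The unrestricted game has perfect recall, so the seat has an optimal behavioral strategy. Fix it outside the class. Let $\rho_c$ be the probability that the seat's own actions with $c$ lead to the class, and let $\kappa_c\in[0,\rho_c]$ be the probability that they do so and it calls.

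Suppose folding loses $a>0$ and calling leads to a showdown for $s\ge a$. Against an opponent whose own reach probabilities are $\pi_d$, the part of the payoff depending on $\kappa$ is proportional to

$$\sum_d\pi_d\sum_{c\ne d}\kappa_c(a+sS_{cd}).$$

Let $c'$ cover $c$, and move $\epsilon>0$ from $\kappa_c$ to $\kappa_{c'}$. The inner sum changes by $\epsilon(s+a)$ for $d=c$, by $\epsilon(s-a)$ for $d=c'$, and by $\epsilon s(S_{c'd}-S_{cd})$ otherwise. All these changes are nonnegative, so a feasible move preserves optimality.

In the compact set of optimal $\kappa$, choose one maximizing $\sum_c\kappa_c\,|\{d:c\to d\}|$. The move strictly increases this sum. Therefore

$$c'\text{ covers }c\quad\Longrightarrow\quad\kappa_c=0\ \text{ or }\ \kappa_{c'}=\rho_{c'}.\tag{5}$$

The cards with $0<\kappa_c<\rho_c$ thus form an antichain. Give each its own block, and divide the remaining cards into a folding block and a calling block. Randomizing independently at all information sets gives an optimal mixture of plans constant on these blocks. □

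The betting decision uses a standard vertex argument.

**Lemma A.1.** *Let $f(\beta)=\sum_c\max_i f_{c,i}(\beta)$, with finitely many affine functions $f_{c,i}$. There is a minimizer $\beta\in[0,1]^n$, with set $E$ of fractional coordinates, such that the linear parts of the differences $f_{c,i}-f_{c,i'}$ vanishing at $\beta$ have rank $|E|$ when restricted to $E$.*

*Proof.* Choose a minimizer maximizing the number of integral coordinates plus the number of vanishing differences. If the rank is smaller than $|E|$, some nonzero direction supported on $E$ keeps all those differences zero. Move both ways along it until another coordinate becomes integral or another difference vanishes. On this segment $f$ is affine with an interior minimum, hence constant. An endpoint contradicts the choice of $\beta$. □

*Proof of Theorem 4.2(1) for player 2.* Optimal betting vectors minimize $\sum_c\max\{-2L_c,-2L_c-\varphi_c\}$. Take $\beta$ and $E$ from Lemma A.1, and let $I=\{c:\varphi_c(\beta)=0\}$. The matrix $(A_{dc})_{d\in E,\,c\in I}$ has rank $|E|$.

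Suppose $c,c'\in I$ and $c'$ covers $c$. Every term of the sum in (3) is then zero, so columns $c$ and $c'$ agree on $E$. Every column therefore equals the column of a maximal element of $I$ under covering. These elements form an antichain, so $|E|\le\alpha$. Thus $\beta$ takes at most $\alpha+2$ values, and Lemma 3.1 applies. □

*Proof of Proposition 4.3 for player 2.* Let $x$ now denote player 2's call probabilities against an opening bet, in an optimal strategy satisfying (5). Here every $\rho_c$ is 1. So $x$ is 0 on the untouched cards below some untouched card and 1 on those above it. Mark that card, if there is one, and all touched cards. At most $2r+1$ cards are marked. The rest form at most $2r+2$ intervals, on each of which $x\equiv0$ or $x\equiv1$.

Fix $x$. With card $c$, player 1 can bet, check and fold, or check and call. Hence the optimal completions $\beta$ minimize

$$\sum_c\max\{G_c(x),\ -2L_c(\beta),\ -2L_c(\beta)-\varphi_c(\beta)\}.$$

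Apply Lemma A.1. The three differences at $c$ are $\varphi_c$, $G_c+2L_c$ and $G_c+2L_c+\varphi_c$. By (4), their increments along an interval are

$$-3\beta_c-\beta_{c+1},\qquad\pm2+2\beta_c,\qquad\pm2-\beta_c-\beta_{c+1},$$

with the sign fixed on that interval. Each type of increment has constant weak sign, and vanishes only if the coordinates appearing in it are integral. So if one type of difference vanishes at two cards of an interval, its two linear parts agree on $E$.

Each interval and each marked card therefore contributes rank at most 3, giving $|E|\le12r+9$. Cards that are pure at both decisions need four blocks. Giving every other card its own block uses at most $4+(2r+1)+(12r+9)=14(r+1)$ blocks. □

### The ordered deck

*Proof of Theorem 5.1.* Number the cards $1<\dots<n$ and write $z_+=\max\{z,0\}$. Player 1 minimizes $\Lambda(x)=\sum_d(G_d)_+$. Put $X=\sum_cx_c$, $p_d=2(n-d)-3X$ and $q_d=X-2(n-d)-1$. Expanding gives

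$$G_d=p_d+3x_d+4\sum_{c<d}x_c=q_d+(1-x_d)+4\sum_{c>d}(1-x_c).$$

Since $p_d+q_d<0$, it follows that

$$\Lambda(x)\ge f_n(X):=\sum_{i=0}^{n-1}\big[(2i-3X)_++(X-2i-1)_+\big].$$

Equality holds exactly when the following hold for every $d$:

- (a) if $p_d\ge0$, then $x_c=0$ for all $c\le d$;
- (b) if $q_d\ge0$, then $x_c=1$ for all $c\ge d$;
- (c) if $p_d,q_d<0$, then $G_d\le0$.

For any $X\in[0,n]$, take the threshold vector of total $X$, equal to 0 below some card $c$ and 1 above it. It has $G_d=p_d$ for $d<c$, $G_d=q_d$ for $d>c$, and $G_c=-(n-c)\le0$, so it attains equality. Thus $x$ is optimal exactly when $X$ minimizes $f_n$ and (a)–(c) hold.

**The minimizers.** The right derivative of the convex function $f_n$ is

$$\lfloor(X+1)/2\rfloor-3\big(n-1-\lfloor3X/2\rfloor\big)_+.$$

It is negative for $X<4/3$ and positive for $X\ge2(n-1)/3$. It has the sign of $\psi(X)-3(n-1)$, where $\psi(X)=\lfloor(X+1)/2\rfloor+3\lfloor3X/2\rfloor$.

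We have $\psi(X+2)=\psi(X)+10$. On $[0,2)$, $\psi$ takes the values $0,3,4,7$, with jumps at $2/3$, $1$ and $4/3$. Write $3(n-1)=10\tau+s$ with $0\le s\le9$. The minimizers are as follows.

| $s$ | 0 | 1, 2 | 3 | 4 | 5, 6 | 7 | 8, 9 |
|---|---|---|---|---|---|---|---|
| $X-2\tau$ | $[0,\frac23]$ | $\frac23$ | $[\frac23,1]$ | $[1,\frac43]$ | $\frac43$ | $[\frac43,2]$ | $2$ |

Every minimizer has $p_1\ge0$ and $q_n\ge0$, so every optimal vector has $x_1=0$ and $x_n=1$. Hence two values suffice exactly when a pure optimum exists, that is, when $f_n$ has an integer minimizer. This fails exactly for $s\in\{1,2,5,6\}$, which means $n\equiv8,5,6,3\pmod{10}$. A threshold vector supplies the interval partition in either case.

**The pure optima.** An integer minimizer $X$ is unique, and the table gives $\lceil X/2\rceil=m$. By (a) and (b), the lowest $a=n-\lceil3X/2\rceil$ cards fold and the highest $m$ cards call. The $X$ cards between them must contain $m$ folds and $X-m$ calls.

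Let $h_d$ count folds minus calls among the cards $a+1,\dots,d$. On the middle cards, $G_d=p_a-2h_d-x_d$, where $p_a\in\{0,1\}$. If some $h_d<0$, then $G_d>0$. If all $h_d\ge0$, then each $d$ has $h_d\ge1$ or $x_d=1$, so $G_d\le0$. Thus (c) says that the walk $h$ stays nonnegative. After appending a down-step when $X$ is odd, these walks are the Dyck paths of length $2m$, which the Catalan number counts.

**The value.** For $n=3,\dots,12$, substitution gives

$$\min f_n=\tfrac13,\ 1,\ \tfrac53,\ \tfrac83,\ 4,\ \tfrac{16}3,\ 7,\ 9,\ 11,\ 13.$$

These equal $n(n-1)/10-\varepsilon_n$. Increasing $n$ by 10 shifts the minimizers by 6, and at a minimizer

$$f_{n+10}(X+6)-f_n(X)=(2n-3X)+(X+5)+(X+3)+(X+1)=2n+9.$$

This is also the increase in $n(n-1)/10$. Since $v^\star=-\min f_n/(n(n-1))$, induction finishes the proof. □

### Nested reversals

*Proof of Proposition 5.2.* The distance of $T_r$ is at most $r$. By Theorem 4.2(1), it suffices to show that every optimal vector of either seat takes at least $2r+3$ values.

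**The cases $r=0,1$.** On $T_0$, take $x=(0,\frac13,1)$ and $\beta=(\frac13,0,1)$. Then $G=(0,-1,\frac13)$ and $\varphi=(1,0,-1)$. By (1) this is an equilibrium, and each vector forces the other.

On $T_1$, take

$$23x=(0,17,5,23,15,23),\qquad23\beta=(0,16,0,13,12,23).$$

Then $23G=(-19,0,-28,0,0,60)$ and $23\varphi=(64,0,0,-13,0,-123)$, so (1) holds. The strict signs force the integral coordinates of all optimal vectors. The other coordinates are forced because the submatrix of $A$ on rows $2,4,5$ and columns $2,3,5$ has determinant $-23$. Both vectors take five values.

**The calling vector for $r\ge2$.** Let $p,w,q$ be the weakest, middle and strongest cards of $H_0$, and put $H_i=H_{i-1}\cup\{\ell_i,u_i\}$. Consider vectors with $x=0$ on $B$ and $x=1$ on $U\cup\{q\}$. Set

$$z=x-\tfrac12,\qquad Z_i=z(H_i),\qquad g_i=\sum_{c\in H_i}A_{qc}z_c.$$

Since $|H_r|=2t+1$, we have $G_d=\sum_{c\in H_r}A_{dc}z_c$ for $d\in H_r$. Also $g_0=Z_0-\frac12$.

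A card outside $H_i$ compares in the same way with every card of $H_i$. So the equations $G_q=G_{\ell_i}=G_{u_i}=0$, for $1\le i\le r$, say that $g_r=0$ and

$$g_i=g_{i-1}+z_{\ell_i}-3z_{u_i}=Z_{i-1}-3z_{\ell_i}=z_{u_i}-3Z_{i-1}.\tag{6}$$

Solving gives

$$\begin{aligned}z_{\ell_i}&=Z_{i-1}-\tfrac1{13}g_{i-1},& z_{u_i}&=Z_{i-1}+\tfrac3{13}g_{i-1},\\ Z_i&=3Z_{i-1}+\tfrac2{13}g_{i-1},& g_i&=-2Z_{i-1}+\tfrac3{13}g_{i-1}.\end{aligned}\tag{7}$$

The inverse recurrence is

$$Z_{i-1}=\tfrac1{13}(3Z_i-2g_i),\qquad g_{i-1}=2Z_i+3g_i.\tag{8}$$

With $g_r=0$, all these quantities are fixed multiples of $Z_r$. For $Z_r\neq0$ and $i<r$, put $\rho_i=Z_i/g_i$. Then $g_{r-1}=2Z_r$ and $\rho_{r-1}=3/26$. Whenever $|\rho_i|\le1/8$,

$$g_{i-1}=(3+2\rho_i)g_i,\qquad\rho_{i-1}=\frac{3\rho_i-2}{13(3+2\rho_i)}\in\Big(-\frac1{15},0\Big).$$

Since $r\ge2$, we get $\rho_0\in(-\frac1{15},0)$. The condition $g_0=Z_0-\frac12$ therefore selects exactly one solution, with $g_0=-1/(2-2\rho_0)\in(-\frac12,0)$. This solution has $-\frac14<g_i<0$ for $1\le i<r$, and

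$$0<Z_0<\tfrac1{30},\qquad-\tfrac14<Z_r<0,\qquad|z_{\ell_i}|,|z_{u_i}|\le\tfrac3{26}.\tag{9}$$

For the last bound, (7) gives at most $\frac3{13}\cdot\frac12$ when $i=1$ and at most $\frac38\cdot\frac14$ when $i\ge2$.

Complete $x$ on $H_0$ by setting it to 0 below $w$, to $\frac12+Z_0$ at $w$, and to 1 above $w$. By (4), $G$ decreases along the cards of $H_0$ below $w$ and strictly increases from $w$ to $q$. Also $G_p-G_q=-1-4Z_0<0$. So $G<0$ on $H_0\setminus\{q\}$.

The weakest card of $U$ has $G=\frac32+Z_r>0$. The strongest card of $B$ has $G=\frac12-3Z_r>0$. By (4), $G>0$ throughout $B\cup U$.

**The betting vector.** Put $\beta=1$ on $B\cup U$ and $\beta=0$ on $H_0\setminus\{q\}$. For $c\in H_r$ we have $\varphi_c=\lambda+\sum_{d\in H_r}\beta_dA_{dc}$. Let $M_i=\beta(H_i)$ and $h_i=\sum_{d\in H_i}\beta_dA_{dw}$, so that $M_0=h_0=\beta_q$.

The equations $\varphi_w=\varphi_{\ell_i}=\varphi_{u_i}=0$ say that $h_r=-\lambda$ and that (6), hence (7), holds with $(Z,g,z_\ell,z_u)$ replaced by $(M,h,\beta_u,\beta_\ell)$. If $M_{i-1}>0$ and $|h_{i-1}|\le M_{i-1}$, then (7) gives

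$$\beta_{\ell_i},\beta_{u_i}\in\big[\tfrac{10}{13}M_{i-1},\tfrac{16}{13}M_{i-1}\big],\qquad M_i\ge\tfrac{37}{13}M_{i-1},\qquad-M_i<h_i<0.$$

So exactly one $\beta_q$ gives $h_r=-\lambda$, and it is positive.

The displayed intervals are disjoint and increasing in $i$. The two values at level $i$ differ because $h_{i-1}\ne0$. At level 1 they are $\frac{12}{13}\beta_q$ and $\frac{16}{13}\beta_q$. The largest value is

$$\beta_{u_r}=M_{r-1}-\tfrac1{13}h_{r-1}<-\tfrac12h_r\le1.$$

Thus $\beta$ has $2r+1$ distinct fractional coordinates.

On $H_0\setminus\{q\}$ we have $\varphi=0$. Comparing with $w$ in (3) gives $\varphi>0$ on $B$ and $\varphi<0$ on $U\cup\{q\}$. Hence $(x,\beta)$ satisfies (1). Against $x$, condition (1) forces every equation used to define $\beta$. So $\beta$ is the unique optimal betting vector, and it takes $2r+3$ values.

**Distinct calling probabilities.** Let $x'$ be any optimal calling vector. Against $\beta$, condition (1) forces $x'=0$ on $B$, $x'=1$ on $U\cup\{q\}$, and $G_q=G_{\ell_i}=G_{u_i}=0$. So $x'$ agrees with $x$ outside $H_0$ and has the same $Z_0$.

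Let $\nu$ be the 13-adic valuation. We have $\nu(g_r)=\infty>\nu(Z_r)$. Downward induction in (8) gives

$$\nu(Z_{i-1})=\nu(Z_i)-1,\qquad\nu(g_{i-1})=\nu(Z_i).$$

By (6), $3z_{\ell_i}=Z_{i-1}-g_i$ and $z_{u_i}=3Z_{i-1}+g_i$. Therefore

$$z_{\ell_i}/Z_{i-1}\equiv9,\qquad z_{u_i}/Z_{i-1}\equiv3\pmod{13}.\tag{10}$$

Different levels have different valuations, and (10) separates the two cards of one level. So $x'$ takes $2r+2$ values outside $H_0$.

Suppose it takes no further value on $H_0$. At most four cards of $H_0$ are fractional, since $|H_0|\le5$ and $x'_q=1$. Let $\sigma$ be the sum of $x'_c-\frac12$ over these cards. Then $Z_0-\sigma$ is a sum of terms $\pm\frac12$, one for each remaining card of $H_0$. By (9),

$$|Z_0-\sigma|\le\tfrac1{30}+\tfrac{12}{26}<\tfrac12.$$

Hence $\sigma=Z_0$, and the number of remaining cards is even. As $|H_0|$ is odd, at most three cards are fractional.

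Let $m_1$ and $m_2$ count those with values $x_{\ell_1}$ and $x_{u_1}$. Divide $\sigma=Z_0$ by $Z_0$ and reduce modulo 13. Higher levels vanish, leaving $9m_1+3m_2\equiv1$. With $m_1+m_2\le3$, the only solution is $(m_1,m_2)=(3,0)$. Then $Z_0=3z_{\ell_1}=Z_0-g_1$, which contradicts $g_1<0$. So $x'$ takes at least $2r+3$ values. □

### One bucket per card

*Proof of Proposition 5.3.* First let $n=2m+3$. The restriction $S_R$ of $S$ to $R$ is skew-symmetric with zero row sums, so $I\pm2S_R$ are invertible and fix $\mathbf 1$. Let $\chi_i=1$ for $0\le i\le m$ and $\chi_i=-1$ otherwise. Define

$$\zeta=(I+2S_R)^{-1}\chi,\qquad N=\chi\cdot\zeta.$$

Summing coordinates gives $\zeta(R)=\chi(R)=1$.

**The vector $\zeta$.** From $(S_R\zeta)_i=\sum_{s=1}^{2m}(-1)^s\zeta_{i-s}$ we get $(S_R\zeta)_i+(S_R\zeta)_{i-1}=\zeta_i-\zeta_{i-1}$. Hence

$$3\zeta_i=\zeta_{i-1}+\chi_i+\chi_{i-1}.$$

Taking a coordinate of largest modulus shows that $|\zeta_i|\le1$ for all $i$. The recurrence also gives $\zeta_0=\zeta_{2m}/3$, $\zeta_{m+1}=\zeta_m/3$, and

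$$\zeta_i=1-\frac{1-\zeta_0}{3^i}\quad(0\le i\le m),\qquad\zeta_{m+1+i}=-1+\frac{1+\zeta_{m+1}}{3^i}\quad(0\le i<m).$$

Consequently

$$-1<\zeta_{2m}<\dots<\zeta_{m+2}<-\tfrac13<\zeta_0<0<\zeta_{m+1}<\tfrac13<\zeta_1<\dots<\zeta_m<1.$$

Summing the two geometric series gives $\sum_i(1-\chi_i\zeta_i)<4$, so $N>2m-3$.

**The indifference equations.** Set $x_\top=\beta_\top=1$ and $y=1-x$. We solve $G=0$ and $\varphi=0$ on $R\cup\{e\}$.

Put $a=2y_e-1$ and $b=y(R)+y_e-1$. The equations $G=0$ on $R$ read $(I+2S_R)y=a\chi+b\mathbf1$, so $y_i=a\zeta_i+b$. Also $G_e=y(R)-2\chi\cdot y$. Substituting into the definition of $b$ and into $G_e=0$ gives

$$4mb+3a=1,\qquad(2m-1)b=(2N-1)a.\tag{11}$$

Put $a'=2\beta_e$ and $b'=\beta(R)+\beta_e-1$. The equations $\varphi=0$ on $R$ read $(I-2S_R)\beta=b'\mathbf1-a'\chi$. The reflection $i\mapsto m-i$ preserves $\chi$ and negates $S_R$, so $\beta_i=b'-a'\zeta_{m-i}$. Also $\varphi_e=1-\beta(R)-2\chi\cdot\beta$. The same substitutions give

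$$4mb'-a'=2,\qquad6b'=(4N+1)a'.\tag{12}$$

Suppose $m\ge3$. Then $2N-1>2m-1$ and $N>3$, so (11) and (12) have unique solutions, with

$$0<a<b,\qquad a+b<\tfrac13,\qquad0<2a'<b'<\tfrac14.$$

It follows that $0<y_i<\frac13<y_e<1$ and $0<\beta_e<\beta_i<1$ for all $i\in R$.

For $m=2$, we have $121\zeta=(-23,73,105,35,-69)$ and $N=189/121$. The unique solutions are $3145(a,b,a',b')=(363,257,726,877)$. On the cards $(0,1,2,3,4,e)$ they give

$$3145y=(188,476,572,362,50,1754),\qquad3145\beta=(247,439,1015,1291,667,363).$$

Thus for every $m\ge2$, both $x$ and $\beta$ have distinct fractional coordinates on $R\cup\{e\}$.

**Equilibrium and uniqueness.** Since $\top$ beats every card, $G_\top>0$ and $\varphi_\top<0$. So (1) holds. It forces every optimal vector to have coordinate 1 at $\top$ and to solve the equations above, which proves uniqueness.

For $n=2m+4$, set $x_\bot=\beta_\bot=0$. This changes no other $G_d$ or $\varphi_c$. We have $\varphi_\bot>0$ and $G_\bot=3(1+b)-(2m+3)<0$. The extended pair is again the unique equilibrium, and each vector gains the value 0. □

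For $m=2$ the value is $-G_\top/42=-(5-b)/42=-2578/22015$, in agreement with the value computed by Anonymous (2027).

### Hardness

We first realize a linear system as the set of optimal calling vectors.

**Lemma A.2.** *Suppose a nonempty polytope $P\subseteq[0,1]^N$, with $N$ odd, is given by linear inequalities whose coefficients and right-hand sides lie in $\{0,\pm1\}$. In polynomial time one can build a relation whose optimal calling vectors are exactly $(\xi,\mathbf1-\xi,\mathbf0,\mathbf1)$ for $\xi\in P$, with the last two blocks nonempty.*

*Proof.* Let $V$ contain two cards $i,\bar\imath$ for each variable. Replacing $-\xi_i$ by $x_{\bar\imath}-1$ puts every inequality in the form $x(V_d)\le m_d$, with $V_d\subseteq V$ and $m_d$ an integer. Add the pairs $(V_d,m_d)=(V,N)$, $(\varnothing,0)$, and $(\{i,\bar\imath\},1)$ for each $i$. Index all pairs by $d\in D$, and consider

$$4x(V_d)-3x(V)\le\theta_d:=4m_d-3N\qquad(d\in D).\tag{13}$$

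The pairs $(V,N)$ and $(\varnothing,0)$ force $x(V)=N$. Each inequality then reads $x(V_d)\le m_d$, which forces $x_i+x_{\bar\imath}=1$ for all $i$. So the solutions of (13) in $[0,1]^V$ are exactly $(\xi,\mathbf1-\xi)$ with $\xi\in P$.

Every $\theta_d$ is odd. Let $b$ be the least odd integer at least $10(|V|+|D|+\max_d|\theta_d|)$. Use five groups of cards $U,V,W,D,B$, with $|U|=3b$, $|W|=2b+1$ and $|B|=b$. Place regular tournaments on $U$ and $W$, and arbitrary ones inside the other groups. Each group beats all later groups, with the following exceptions.

1. Each card of $W\cup D$ loses to exactly one card of $B$. No card of $B$ is used more than three times.
2. Each $d\in D$ beats the cards of $V_d$.
3. Each $d\in D$ beats enough cards of $W$ that it loses to exactly $j_d=(3b-\theta_d)/2-|V\setminus V_d|$ cards of $W\cup D\cup B$.

The first is possible because $|W\cup D|\le3b$. The third is possible because $j_d$ is an integer in $[|D|,2b+1]$ and $d$ loses to at most $|D|$ cards of $D\cup B$.

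Let $\beta$ be the indicator of $U\cup B$. Then $\varphi<0$ on $U$, $\varphi=0$ on $V$, and $\varphi>0$ on $W\cup D\cup B$. The best responses to $\beta$ are therefore the vectors with $x=1$ on $U$ and $x=0$ on $W\cup D\cup B$. For each such vector,

$$\begin{aligned}G_d&=x(V)\ge0&&(d\in U),\\G_d&\le-3b+2|V|+2|D|<0&&(d\in V),\\G_d&\le-3b+2|V|+2(b+|D|+1)<0&&(d\in W),\\G_d&=4x(V_d)-3x(V)-\theta_d&&(d\in D),\\G_d&\ge-3b-|V|+2(2b-2)>0&&(d\in B).\end{aligned}$$

So a best response $x$ satisfies (1) with $\beta$ exactly when (13) holds. Since $P$ is nonempty, $\beta$ is optimal, and these are all the optimal calling vectors. □

*Proof of Theorem 5.4.* We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998). An instance is a bipartite graph with a map $\pi_{uv}:[Q]\to[Q]$ on each edge. A labeling $\ell$ satisfies $uv$ if $\pi_{uv}(\ell(u))=\ell(v)$. For every $\delta>0$ there is a constant $Q$ for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a $\delta$ fraction of the edges. Take $\delta<1/K$.

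For each vertex $v$ and label $a$, introduce variables $\mu_{v,a},s_{v,a}\in[0,1]$. Impose

$$s_{v,a}=\sum_{i\le a}\mu_{v,i},\qquad s_{v,Q}=1,\qquad\mu_{v,a}=\sum_{i:\,\pi_{uv}(i)=a}\mu_{u,i}\quad\text{for each edge }uv.$$

If necessary, add a variable fixed at zero to make their number odd. Test feasibility by linear programming. If the system is infeasible, the instance is unsatisfiable, and we output $C_{\max\{7,K+1\}}$. Otherwise we output the relation of Lemma A.2.

A satisfying labeling gives a solution with entries in $\{0,1\}$. Every optimal vector contains both 0 and 1, so $k_1^\star=2$.

Conversely, suppose $k_1^\star\le K$. By Lemmas 3.1 and A.2, some solution takes at most $K$ values. Each positive $\mu_{v,a}$ produces a new value of $s_{v,a}$, so each distribution $\mu_v$ has support of size at most $K$. Choose each label independently and uniformly from that support. Since $\pi_{uv}$ maps the support of $\mu_u$ into that of $\mu_v$, each edge is satisfied with probability at least $1/K$. Some labeling therefore satisfies more than a $\delta$ fraction of the edges. Instances of the second kind thus have $k_1^\star>K$. □
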